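# Path Abstraction Beyond Markov Chains: Exponential Monotone Lower Bounds for Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path abstraction replaces a cyclic part of a Markov chain by direct transitions that are correct whatever surrounds that part. We show that for two-player games such a replacement can require exponential size. We allow it to be any circuit of monotone real-valued binary gates that maps the values of the part's exits to the value of its entry. This covers acyclic games as well as value iteration on an enlarged state space. We construct games of size $m$ and expected duration $O(h)$ for which every such circuit with error at most $1/h$ has size $2^{m^{\Omega(1)}}$ or depth $\Omega(h)$. The same argument shows that deciding mean-payoff games with $n$ vertices and binary weights requires monotone circuits of size $2^{\Omega((n/\log n)^{1/5})}$. For Markov decision processes, we obtain the lower bound $m^{\Omega(\log m)}$ at error $2^{-\Theta(\log^3 m)}$. The proofs rest on a lifting theorem that hides exponentially large numbers in a game of polynomial size. Finally, we show that exponential bounds need small errors: every stopping game with $\beta$-bit probabilities has a circuit with error $\varepsilon$ and size $(m\beta/\varepsilon)^{O(\log m)}$.

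## 1 Introduction

This paper asks whether the cycles of a probabilistic model with nondeterminism can be removed *locally*. Consider a set of states with one entry and a set $O$ of exits. The optimal probability of reaching a goal from the entry is a function of the corresponding probabilities $c\in[0,1]^O$ at the exits. We seek a small cycle-free object that computes this function for all $c$, so that it can stand in for the set in any context.

For discrete-time Markov chains (DTMCs), *path abstraction* provides such an object. It was introduced by Ábrahám et al. [1]. Hartmanns and Modderman [11] proved that it can be applied along any sequence of sets of non-goal states, and later extended it to rewards [12]. However long the chain stays inside the set, one transition per pair of an entry and an exit suffices.

For Markov decision processes (MDPs), the counterparts in [9, 19] keep one distribution for each relevant local strategy, or approximate the set of these distributions. There can be exponentially many of them. Alternatively, for MDPs and games alike, we can unroll value iteration. The cost is then proportional to the *horizon*, the expected time until an exit is reached, which can be exponential too. Neither approach rules out a cleverer construction with auxiliary states and operations.

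***Our contribution.*** We show that for games there is no such construction of subexponential size, provided that its operations are monotone. A *summary* (Sec. 2) is a circuit of arbitrary nondecreasing binary gates that computes the entry value from the exit values. It may depend on the game in any way. In Sec. 3, we prove a lifting theorem for such circuits. In Sec. 4, we derive three unconditional lower bounds.

1. Deciding mean-payoff games is a monotone Boolean function of the bits of the weights. It requires monotone circuits of size $2^{\Omega((n/\log n)^{1/5})}$, even with real-valued gates (Theorem 2).
2. There are games of size polynomial in $w$ and horizon at most $3h$ whose summaries with error $1/h$ have size at least $2^{w-1}$ or depth at least $\lfloor h/20\rfloor$ (Theorem 3). The linear dependence of value iteration on the horizon is thus unavoidable for monotone circuits of size below $2^{w-1}$. In particular, equivalent acyclic games can need exponential size (Corollary 2).
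3. There are MDPs of size $m$ whose summaries with error $2^{-\Theta(\log^3m)}$ have size $m^{\Omega(\log m)}$ (Theorem 4).

In Sec. 5, we show that for inverse-polynomial errors, every stopping game with rational probabilities has a summary of quasi-polynomial size. Our lower bounds do not apply to algorithms that subtract computed values or branch on them, such as strategy iteration or linear programming.

***Related approaches.*** Value iteration solves mean-payoff games in time linear in the largest weight [20]. The closest earlier lower bound is that of Fijalkow et al. [6]. They show that this dependence is essentially necessary for value iteration over *universal graphs*, following a quasi-polynomial bound of the same kind for parity games [5]. Those algorithms keep one measure per vertex and update it along the edges of the game. Our circuits need not resemble the game at all. We are not aware of an earlier superpolynomial monotone circuit lower bound for mean-payoff games.

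Recent preprints report polynomial-time algorithms for these games [16, 21]. We do not use them, but together with Theorem 2 they give an exponential gap between monotone and general circuits. Chatterjee et al. [3] ask whether preprocessing can make value iteration subexponential, and achieve this for DTMCs by guessing values. For games, Theorem 3 gives a negative answer if the preprocessing does not see the exit values and the iteration is a fixed sequence of monotone updates.

Lower bounds for monotone real circuits go back to Pudlák [17] and to Haken and Cook [10]. We use the top-down view of such circuits from [13] and follow the plan of the lifting theorem of Garg et al. [7]. The use of spread families for lifting is due to Lovett et al. [15], and lifting has given strong size–depth trade-offs in [8, 18]. Our staircases are a variant of the families of partial assignments that characterize resolution width [2]. The new ingredient is an additive gadget whose number of copies does not depend on the magnitude of the numbers it hides.

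## 2 Background

We write $[n]=\{1,\dots,n\}$, and $\log$ is the binary logarithm. The domain of a partial map $\rho$ is $\operatorname{dom}\rho$. Vectors are compared entrywise.

### 2.1 Open Games

**Definition 1.** An ***open game*** $G$ has a finite set $S$ of states, an initial state $a\in S$, and a finite set $O$ of exits. Each state has a nonempty set of successors in $S\cup O$ and is a *max-state*, a *min-state* or a *random state*. A random state carries a probability distribution on its successors. $G$ is an *MDP* if it has no min-states, and a *DTMC* if all its states are random.

The *size* $|G|$ is the number of pairs of a state and a successor. The *horizon* is the supremum, over all starting states and strategies of the players Max and Min, of the expected number of steps until an exit is reached. All our open games are *stopping*, i.e. have finite horizon.

Given $c\in\mathbb R^O$, Min pays $c(o)$ to Max when exit $o$ is reached. The *Bellman operator* $F_c\colon\mathbb R^S\to\mathbb R^S$ extends its argument to $O$ by $c$. It then takes, at each state, the maximum, minimum or expectation over the successors.

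We use the following standard facts (see e.g. [4]). The vector $\nu_c$ of game values is the unique fixed point of $F_c$, the iterates of $F_c$ converge to it from every vector, and both players have optimal positional strategies. As $F_c$ is monotone, $\xi\le F_c(\xi)$ implies $\xi\le\nu_c$.

We set $\operatorname{val}_G(c)=\nu_c(a)$. This function is nondecreasing and commutes with increasing affine rescalings of the payoffs. For $c\in[0,1]^O$, it is the value of the reachability game in which exit $o$ leads to the goal with probability $c(o)$. A replacement for $G$ that is correct in every context must therefore preserve $\operatorname{val}_G$.

### 2.2 Monotone Circuits and Summaries

**Definition 2.** A ***monotone circuit*** is a sequence of nodes, the last of which is the output. Each node is an input, a constant, or a *gate* that applies a nondecreasing function $\mathbb R^2\to\mathbb R$ to two earlier nodes. The *size* is the number of nodes, and the *depth* is the largest number of gates on a path. An ***$\varepsilon$-summary*** of $G$ is a monotone circuit $C$ with $|C(c)-\operatorname{val}_G(c)|\le\varepsilon$ for all $c\in[0,1]^O$.

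Monotone Boolean circuits are a special case. Note that the size always exceeds the depth.

*Example 1.* For a DTMC, path abstraction writes $\operatorname{val}_G(c)$ as a convex combination of the $c(o)$. This is a $0$-summary of size at most $2|O|$. For the set $\{s_2,s_5,s_6\}$ in the running example of [11], it is $\frac45c(s_3)+\frac15c(s_8)$.

**Lemma 1.** *Let $0<\varepsilon\le\frac12$. An open game $G$ of horizon $h$ has an $\varepsilon$-summary of size $O(|G|\,h\log\frac1\varepsilon)$ and depth $O(h\log\frac1\varepsilon\,\log(2|G|))$.*

*Proof (sketch).* Unroll value iteration. See App. A for the details.

## 3 Lower Bounds via Staircases

No assignment of heights to a finite state space increases in expectation at every state, because some state is highest. An observer who remembers only a few states at a time may nevertheless be shown increasing heights for a very long time. We formalize this situation, and then prove that a small monotone circuit is no better off than such an observer.

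### 3.1 Staircases

**Definition 3.** A ***template*** $T=(V,\Lambda,P)$ has finite sets $V$ of *blocks* and $\Lambda$ of *labels*. For each $v\in V$ and $\mu\in\Lambda$, it has a distribution $P_{v,\mu}$ on $V$, whose support we call $N(v,\mu)$.

An *assignment* is a partial map $\rho$ that gives a block $v$ a label $\tau_v\in\Lambda$ and a *height* $z_v\in\mathbb Z$. If $\{v\}\cup N(v,\tau_v)\subseteq\operatorname{dom}\rho$, then the *drift* of $\rho$ at $v$ is defined and equals
$$\sum_uP_{v,\tau_v}(u)\,z_u-z_v.$$

**Definition 4.** Let $w,D,M,L$ be positive integers. A ***$(w,D,M,L)$-staircase*** is a sequence $\mathcal A_0,\dots,\mathcal A_D$ of sets of assignments with heights in $\{0,\dots,M\}$ that satisfies the following.

1. Each $\mathcal A_t$ contains the empty assignment and is closed under restriction.
2. Every drift defined by a member of some $\mathcal A_t$ is at least $1$.
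3. Let $t<D$ and $\rho\in\mathcal A_t$ with $|\operatorname{dom}\rho|\le w$. For every $J\subseteq V\setminus\operatorname{dom}\rho$ with $|J|\le2w$, there is an extension $\rho^J\in\mathcal A_{t+1}$ of $\rho$ to $\operatorname{dom}\rho\cup J$. These extensions can be chosen so that, as $J$ varies, each block receives at most $L$ different heights.

The staircase is *exact* if all drifts in condition 2 equal $1$.

### 3.2 The Lifted Game

**Definition 5.** Let $T$ be a template, and let $K\ge1$ and $h\ge2$ be integers. The *positions* are the elements of $Q=V\times[K]$. A *move* is a triple $e=(p,\mu,f)$ with $p=(v,i)\in Q$, $\mu\in\Lambda$ and $f\colon N(v,\mu)\to[K]$. The *positions of $e$* are $p$ and all $(u,f(u))$.

The ***lifted game*** $G(T,K,h)$ starts in a fixed position and proceeds in rounds of three steps.

1. In position $p=(v,i)$, Min picks a label $\mu$.
2. In state $(p,\mu)$, Max picks $f$.
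3. In the random state $e=(p,\mu,f)$, the play leaves through an exit private to $e$ with probability $1/h$. Otherwise it continues in $(u,f(u))$, where $u$ is drawn from $P_{v,\mu}$.

We identify exits with moves. The horizon is at most $3h$. If $|\Lambda|=1$, then Min has no choice and we regard the game as an MDP. By *endless play* we mean the same process with the exits ignored.

Given $M$, we now define one family of payoffs that favours Max and one that favours Min. Let
$$X=([K]\times[M])^V,\qquad Y=(\Lambda\times\{1-M,\dots,M\})^Q .$$
We write $x(v)=(i_v,A_v)$ and say that $x$ *selects* the position $(v,i_v)$. We write $y(p)=(\tau_p,B_p)$. For a move $e=(p,\mu,f)$ with $p=(v,i)$, set
$$c^x(e)=\begin{cases}A_v-\sum_uP_{v,\mu}(u)A_u&\text{if $x$ selects all positions of $e$,}\\-2M&\text{otherwise,}\end{cases}$$
$$c^y(e)=\begin{cases}B_p-\sum_uP_{v,\mu}(u)B_{(u,f(u))}-1&\text{if }\mu=\tau_p,\\2M-1&\text{otherwise.}\end{cases}$$
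All these numbers lie in $[-2M,2M-1]$. A pair $(x,y)$ determines the total assignment
$$\langle x,y\rangle(v)=\bigl(\tau_{(v,i_v)},\;A_v-B_{(v,i_v)}\bigr).$$

The offsets $A_v$ are essential. Without them, a fixed $y$ would offer only $K$ heights per block. With them, exponentially many heights are available even when $K$ is small.

**Lemma 2.** *Let $x\in X$ and $y\in Y$.*

1. *If $x$ selects all positions of $e=(p,\mu,f)$, where $p=(v,i)$, and $\mu=\tau_p$, then the drift of $\langle x,y\rangle$ at $v$ is $1+c^y(e)-c^x(e)$.*
2. *In endless play with moves $e_1,e_2,\dots$, Max can ensure $\mathbb E\sum_{t\le r}c^x(e_t)\ge-3M$ for all $r$. Min can ensure $\mathbb E\sum_{t\le r}c^y(e_t)\le2M-r$ for all $r$.*
3. *If $h\ge20M$ and $G=G(T,K,h)$, then $\operatorname{val}_G(c^x)-\operatorname{val}_G(c^y)\ge\frac34$.*

*Proof (sketch).* Part 1 follows by substitution, part 2 by telescoping, and part 3 by stopping the endless play at a geometric time. See App. B.

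### 3.3 The Lifting Theorem

Throughout this subsection, let $\lambda\ge2$ and assume
$$K\ \ge\ 24\,w^2\lambda L\,|\Lambda|\,\ln(2\lambda|V|K).\tag{1}$$
Neither $M$ nor $D$ occurs in this condition. Put $\theta=(2\lambda|V|K)^{-w}$.

Let $\alpha$ be a partial map from $V$ to $[K]\times[M]$. A nonempty family $F\subseteq X$ is *$\alpha$-spread* if

- all its members extend $\alpha$, and
- for every $J\subseteq V\setminus\operatorname{dom}\alpha$, each map $J\to[K]\times[M]$ is extended by at most a fraction $(\lambda/(KM))^{|J|}$ of its members.

The first lemma below is standard. The second is where the offsets pay off.

**Lemma 3.** *Every $E\subseteq X$ with $|E|\ge\lambda^{-w}|X|$ contains an $\alpha$-spread family for some $\alpha$ with $|\operatorname{dom}\alpha|\le w$.*

**Lemma 4.** *Let $F$ be $\alpha$-spread. For each $x\in F$, let $\rho_x$ be an assignment with heights in $\{0,\dots,M\}$ on a set $J_x\subseteq V\setminus\operatorname{dom}\alpha$ of at most $2w$ blocks. Suppose that each block receives at most $L$ different heights from the $\rho_x$. Say that $y$ **hits** $x$ if $\langle x,y\rangle$ extends $\rho_x$. Then a uniformly random $y\in Y$ hits no member of $F$ with probability at most $\theta$.*

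*Proof (sketch).* For Lemma 3, take a maximal $\alpha$ that is unusually frequent in $E$. For Lemma 4, apply the second moment method on many disjoint sets of positions. See App. B.

**Theorem 1.** *Let $T$ have a $(w,D,M,L)$-staircase, and assume (1). Let $C$ be a monotone circuit in which each input node reads $\psi(c(e))$. Here the move $e$ and the nondecreasing function $\psi\colon[-2M,2M-1]\to\mathbb R$ may depend on the node. If $C(c^x)>C(c^y)$ for all $x\in X$ and $y\in Y$, then $C$ has size at least $\lambda^w/2$ or depth at least $D$.*

*If the staircase is exact, the functions $\psi$ need not be nondecreasing. It suffices that each is minimal at $-2M$ and maximal at $2M-1$.*

*Proof (sketch).* In a small circuit, after discarding a few $x$ and $y$, each node depends essentially on only $w$ blocks of each $x$. We walk from the output towards the inputs with a pair $(x,y)$ on which the current node is larger for $c^x$ than for $c^y$. Lemma 4 lets us exchange the pair at every step so that the essential blocks show a member of the staircase. At an input node, this contradicts Lemma 2. The complete argument is in App. B.

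**Corollary 1.** *Let $T$ have a $(w,D,M,L)$-staircase, and assume (1). If $h\ge20M$ and $\varepsilon\le1/(20M)$, then every $\varepsilon$-summary of $G(T,K,h)$ has size at least $\lambda^w/2$ or depth at least $D$.*

*Proof.* Feed the summary with $\psi(c(e))$, where $\psi(t)=(t+2M)/(4M)\in[0,1]$. By Lemma 2, the true value for $c^x$ then exceeds that for $c^y$ by at least $3/(16M)>2\varepsilon$. So Theorem 1 applies. ∎

## 4 Abstracting Games and MDPs

It remains to construct staircases. For $w\ge2$, let $T_w$ be the template with $V=\Lambda=[6w]$ in which $P_{v,\mu}$ is concentrated on the block $\mu$. Thus Min simply names the next block.

**Lemma 5.** *For every $M$, the template $T_w$ has an exact $(w,M,M,1)$-staircase.*

*Proof (sketch).* A newly shown block lies one above its visible predecessor, if it has one, and points to an invisible block. See App. C.

*Example 2.* Suppose that block $1$ is visible with label $2$ and height $7$. Block $2$ may then be shown with label $3$ and height $8$. Once block $1$ is forgotten, block $3$ may be shown with label $1$ and height $9$. Block $1$ then reappears at height $10$.

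Let $K_w$ be the least $K$ that satisfies (1) for $T_w$ with $\lambda=2$ and $L=1$, i.e. $K\ge288w^3\ln(24wK)$. Then $K_w=O(w^3\log w)$.

***Mean-payoff games.*** An *arena* $\Gamma$ is a finite digraph without dead ends. It has an initial vertex, and its vertices are divided between Max and Min. For $b\ge2$, the Boolean function $\mathrm{MP}_{\Gamma,b}$ reads $b$ bits per edge as a weight in $\{0,\dots,2^b-1\}$. It returns $1$ if and only if Max can ensure that the limit inferior of the average weight is at least $2^{b-1}$. This function is monotone.

**Theorem 2.** *For every $w\ge2$ there is an explicit arena $\Gamma_w$ with $n=O(w^5\log w)$ vertices and the following property. For every $b\ge2$, every monotone circuit for $\mathrm{MP}_{\Gamma_w,b}$ has size at least $2^{w-1}$ or depth at least $2^{b-2}$. In particular, for $b=w+1$ its size is $2^{\Omega((n/\log n)^{1/5})}$.*

*Proof (sketch).* The arena is that of endless play for $T_w$ and $K_w$. As the staircase is exact, Theorem 1 allows the inputs to be bits of the weights. See App. C.

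Value iteration decides $\mathrm{MP}_{\Gamma,b}$ in $O(n^22^b)$ rounds [20], using only maxima, minima, sums and a final threshold. For $b\le w+1$, the monotone complexity of $\mathrm{MP}_{\Gamma_w,b}$ is therefore $2^b$ up to a factor polynomial in $w$.

Both players are needed for Theorem 2. With one player, the value is the best mean of a reachable closed walk of length at most $n$, and dynamic programming gives a monotone circuit of polynomial size.

***Removing cycles from games.*** Let $G_{w,h}=G(T_w,K_w,h)$. Its size is $O(w^8\log^2w)$, and its only probabilities are $1/h$ and $1-1/h$.

**Theorem 3.** *Let $h\ge20$ and $0<\varepsilon\le\frac1{20}$. Every $\varepsilon$-summary of $G_{w,h}$ has size at least $2^{w-1}$ or depth at least $\lfloor\min\{h,1/\varepsilon\}/20\rfloor$.*

*Proof.* Combine Lemma 5 and Corollary 1 with $M=\lfloor\min\{h,1/\varepsilon\}/20\rfloor$. ∎

For $\varepsilon=1/h$, value iteration matches this depth up to a factor $O(\log h\log w)$ by Lemma 1. It follows that even an exponentially larger game need not have a much shorter horizon.

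**Corollary 2.** *Let $w$ be sufficiently large and $20\le h\le2^{w/4}$. Let $G'$ be an open game with the same exits as $G_{w,h}$ whose value is within $1/(2h)$ of that of $G_{w,h}$ for all $c\in[0,1]^O$. Then $|G'|\ge2^{w/2}$, or $G'$ has horizon $\Omega(h/w^2)$. In particular, if $h=2^{\lfloor w/4\rfloor}$ and $G'$ is acyclic, then $|G'|=2^{\Omega(w)}$.*

*Proof (sketch).* Apply Lemma 1 to $G'$ and compare with Theorem 3. See App. C.

***Markov decision processes.*** Without Min, a template is a DTMC, and the staircase must come from its time scales. We use $d$ bits that are visited cyclically, each flipping far more rarely than the one before.

Let $\Delta=2^{d^2}$. The template $T'_d$ has a single label and the blocks $\{0,1\}^d\times[d]$. From $(\ell,j)$, it goes to $(\ell^j,j+1)$ with probability $\Delta^{-j}$ and to $(\ell,j+1)$ otherwise. Here $\ell^j$ is $\ell$ with bit $j$ flipped, and $d+1$ is read as $1$.

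**Lemma 6.** *For sufficiently large $d$, the template $T'_d$ has a staircase with $w=\lfloor d/12\rfloor$, $D=\lfloor\Delta/(2d)\rfloor$, $M=\Delta^{d+1}$ and $L=2^{2d}$.*

**Theorem 4.** *For infinitely many $m$ there are an MDP of size $m$, with probabilities of $O(\log^3m)$ bits, and an $\varepsilon=2^{-\Theta(\log^3m)}$, such that every $\varepsilon$-summary of the MDP has size $m^{\Omega(\log m)}$.*

*Proof (sketch).* The visible blocks constrain at most a quarter of the $d$ time scales, and the other scales supply positive drift. This gives Lemma 6. Theorem 4 follows from Corollary 1 with $\lambda=2^d$. Both proofs are in App. C.

## 5 Summaries of Moderate Accuracy

The bound of Theorem 3 is exponential only if $\varepsilon$ is exponentially small. We now show that a long horizon alone cannot force exponential size. We round value iteration to a small grid into which the value vector can be moved by a convex deformation. The construction borrows the halving idea behind succinct progress measures for parity games [14].

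**Lemma 7.** *Let $n\ge2$ and $0<\varepsilon,\gamma<1$. There is a set $U\subseteq[-1,1]$ of size $(n\log(2/\gamma)/\varepsilon)^{O(\log n)}$ with the following property. For every nonempty set $Z\subseteq[0,1]$ of at most $n$ points at mutual distances at least $\gamma$, there is a convex increasing function $\varphi$ on $[\min Z,\max Z]$ with*
$$\varphi(t)\in U\quad\text{and}\quad t-\varepsilon\le\varphi(t)\le t\qquad\text{for all }t\in Z.$$

**Theorem 5.** *Let $G$ be a stopping open game of size $m\ge2$ whose probabilities are fractions with denominators at most $2^\beta$, where $\beta\ge1$. For $0<\varepsilon<1$, it has an $\varepsilon$-summary of size $(m\beta/\varepsilon)^{O(\log m)}$.*

*Proof (sketch).* Iterate from above and round down to $U$ after each step. This stabilizes within $|S||U|$ steps. By Jensen's inequality, it never drops below the deformed value vector. Lemma 7 and the theorem are proved in App. D.

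## 6 Conclusion and Future Work

Path abstraction summarizes a part of a DTMC at a cost that depends neither on its horizon nor on the accuracy. We have shown that at high accuracy no monotone method does so in polynomial size for MDPs. For games, monotone circuits below an exponential size threshold cannot substantially improve on the depth of value iteration. A worst-case efficient extension of path abstraction to games must therefore use information about the context, settle for moderate accuracy, or give up monotonicity.

Several questions remain. We have not optimized the exponent $1/5$ in Theorem 2. The summaries of Theorem 5 use rounding gates, and we do not know whether acyclic games of similar size exist. It would also be interesting to see whether a variant of our gadget extends the quasi-polynomial bound of [5] for parity games to all monotone circuits.

## References

1. Ábrahám, E., Jansen, N., Wimmer, R., Katoen, J.-P., Becker, B.: DTMC model checking by SCC reduction. QEST (2010)
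2. Atserias, A., Dalmau, V.: A combinatorial characterization of resolution width. J. Comput. Syst. Sci. 74(3) (2008)
3. Chatterjee, K., JafariRaviz, M., Saona, R., Svoboda, J.: Value iteration with guessing for Markov chains and Markov decision processes. TACAS (2025), arXiv:2505.06769
4. Condon, A.: The complexity of stochastic games. Inf. Comput. 96(2) (1992)
5. Czerwiński, W., Daviaud, L., Fijalkow, N., Jurdziński, M., Lazić, R., Parys, P.: Universal trees grow inside separating automata: quasi-polynomial lower bounds for parity games. SODA (2019)
6. Fijalkow, N., Gawrychowski, P., Ohlmann, P.: Value iteration using universal graphs and the complexity of mean payoff games. MFCS (2020)
7. Garg, A., Göös, M., Kamath, P., Sokolov, D.: Monotone circuit lower bounds from resolution. STOC (2018)
8. Göös, M., Maystre, G., Risse, K., Sokolov, D.: Supercritical tradeoffs for monotone circuits. STOC (2025)
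9. Gui, L., Sun, J., Song, S., Liu, Y., Dong, J.S.: SCC-based improved reachability analysis for Markov decision processes. ICFEM (2014)
10. Haken, A., Cook, S.A.: An exponential lower bound for the size of monotone real circuits. J. Comput. Syst. Sci. 58(2) (1999)
11. Hartmanns, A., Modderman, R.: DTMC model checking by path abstraction revisited (extended version). arXiv:2509.02393 (2025)
12. Hartmanns, A., Modderman, R.: Path abstraction for Markov reward models. arXiv:2608.25139 (2026)
13. Hrubeš, P., Pudlák, P.: A note on monotone real circuits. Inf. Process. Lett. 131 (2018)
14. Jurdziński, M., Lazić, R.: Succinct progress measures for solving parity games. LICS (2017)
15. Lovett, S., Meka, R., Mertz, I., Pitassi, T., Zhang, J.: Lifting with sunflowers. ITCS (2022)
16. Lu, T., Xiao, H., Fang, Q.: A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463 (2026)
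17. Pudlák, P.: Lower bounds for resolution and cutting plane proofs and monotone computations. J. Symb. Log. 62(3) (1997)
18. de Rezende, S.F., Fleming, N., Janett, D.A., Nordström, J., Pang, S.: Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler–Leman. STOC (2025)
19. Watanabe, K., van der Vegt, M., Hasuo, I., Rot, J., Junges, S.: Pareto curves for compositionally model checking string diagrams of MDPs. TACAS (2024), arXiv:2401.08377
20. Zwick, U., Paterson, M.: The complexity of mean payoff games on graphs. Theor. Comput. Sci. 158 (1996)
21. Explicit strongly polynomial bounds for mean-payoff and parity games. Preprint, arXiv:2612.09645 (2026)

## A Proofs for Sec. 2

*Proof (of Lemma 1).* The vector $F_c^t(0)$ holds the values of the game that is cut off after $t$ steps, with payoff $0$ if no exit has been reached. By Markov's inequality, from any state and under any strategies, an exit is reached within $\lceil2h\rceil$ steps with probability at least $\frac12$. For $t=\lceil2h\rceil\lceil\log\frac1\varepsilon\rceil$, the cut-off thus occurs with probability at most $\varepsilon$. As payoffs lie in $[0,1]$, the value changes by at most $\varepsilon$.

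One application of $F_c$ is computed by balanced binary trees of maximum, minimum and nonnegatively weighted sum gates. These have total size $O(|G|)$ and depth $O(\log(2|G|))$. ∎

## B Proofs for Sec. 3

*Proof (of Lemma 2).*

1. Under the assumptions, $\langle x,y\rangle$ gives $v$ the label $\mu$, and $f(u)=i_u$ for all $u\in N(v,\mu)$. The drift is
$$\sum_uP_{v,\mu}(u)\bigl(A_u-B_{(u,f(u))}\bigr)-(A_v-B_p)=-c^x(e)+c^y(e)+1 .$$

2. Let $p_t$ be the position at the start of round $t$, and let $v_t$ be its block. Max always picks $f(u)=i_u$. Then $c^x(e_1)\ge-2M$. For $t\ge2$, all positions of $e_t$ are selected, so $\mathbb E\,c^x(e_t)=\mathbb E[A_{v_t}-A_{v_{t+1}}]$. These terms telescope to at least $1-M$.

   Min always picks $\mu=\tau_p$. Then $\mathbb E\,c^y(e_t)=\mathbb E[B_{p_t}-B_{p_{t+1}}]-1$, and the sum over $t\le r$ is at most $2M-r$.

3. A play of $G$ is an endless play stopped in an independent geometric round $r$ of mean $h$, and the payoff is $c(e_r)$. Since $\Pr(r=t)=\Pr(r\ge t)/h$, we have
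$$\mathbb E\,c(e_r)=\frac1h\,\mathbb E\sum_{t\le r}c(e_t).$$
By part 2, $\operatorname{val}_G(c^x)\ge-3M/h$ and $\operatorname{val}_G(c^y)\le2M/h-1$. The difference is at least $1-5M/h\ge\frac34$. ∎

*Proof (of Lemma 3).* Call $\alpha$ *frequent* if at least a fraction $(\lambda/(KM))^{|\operatorname{dom}\alpha|}$ of $E$ extends it. The empty map is frequent. Choose a frequent $\alpha$ that has no frequent proper extension, and let $F$ consist of the members of $E$ that extend it. By maximality, $F$ is $\alpha$-spread. With $k=|\operatorname{dom}\alpha|$, we have
$$(KM)^{-k}\ \ge\ |F|/|X|\ \ge\ \lambda^{-w}\bigl(\lambda/(KM)\bigr)^k,$$
so $k\le w$. ∎

*Proof (of Lemma 4).* Let $R=\lceil2w\ln(2\lambda|V|K)\rceil$. Then $e^{-R/2}\le\theta$. Also $R\le3w\ln(2\lambda|V|K)$, so (1) gives $K\ge8w\lambda L|\Lambda|R$.

Let $x\in F$ and $v\in J_x$, and write $\rho_x(v)=(\tau,z)$. We say that $x$ *demands* the entry $(\tau,A_v-z)$ at position $(v,i_v)$. This is one of the $2M|\Lambda|$ possible entries, because $1-M\le A_v-z\le M$. Now $y$ hits $x$ exactly if it meets all demands of $x$.

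Colour the positions uniformly at random with colours from $[R]$, independently of each other and of $y$. Fix a colour $\kappa$. Let $\mathcal E_{\kappa,x}$ be the event that $y$ hits $x$ and all positions at which $x$ makes a demand have colour $\kappa$. With $q=2M|\Lambda|R$, its probability is $q^{-|J_x|}$. The random variable
$$W=\frac1{|F|}\sum_{x\in F}q^{|J_x|}\,\mathbf 1[\mathcal E_{\kappa,x}]$$
therefore has expectation $1$.

For $x,x'\in F$, let $I(x,x')$ be the set of blocks in which $x$ and $x'$ demand the same entry at the same position. If they demand different entries at some common position, their events are disjoint. Otherwise both events occur with probability $q^{|I(x,x')|-|J_x|-|J_{x'}|}$. Hence $\mathbb E W^2$ is at most the average of $q^{|I(x,x')|}$ over $x,x'\in F$.

Fix $x$. If $v\in I(x,x')$, then $x'(v)$ is determined by the height that $\rho_{x'}$ gives to $v$. So there are at most $L$ possibilities for $x'(v)$. As $F$ is spread, a given $I\subseteq J_x$ is contained in $I(x,x')$ for at most a fraction $(L\lambda/(KM))^{|I|}$ of all $x'$. It follows that
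$$\mathbb EW^2\le\max_x\sum_{I\subseteq J_x}\Bigl(\frac{qL\lambda}{KM}\Bigr)^{|I|}\le\Bigl(1+\frac{2|\Lambda|RL\lambda}K\Bigr)^{2w}\le\Bigl(1+\frac1{4w}\Bigr)^{2w}<2 .$$
Note that $M$ has cancelled. By the Cauchy–Schwarz inequality, the event $\mathcal E_\kappa=\bigcup_x\mathcal E_{\kappa,x}$ has probability at least $(\mathbb EW)^2/\mathbb EW^2>\frac12$.

By averaging, there is a fixed colouring for which $\sum_\kappa\Pr_y(\mathcal E_\kappa)\ge R/2$. For this colouring, the events $\mathcal E_\kappa$ depend on disjoint sets of entries of $y$ and are thus independent. The probability that none of them occurs is $\prod_\kappa(1-\Pr_y(\mathcal E_\kappa))\le e^{-R/2}\le\theta$. ∎

*Proof (of Theorem 1).* Suppose that $C$ has nodes $g_1,\dots,g_s$ with $s<\lambda^w/2$, and depth less than $D$. We write $g_j(x)$ and $g_j(y)$ for the values of node $j$ on $c^x$ and $c^y$. We first define decreasing sequences of sets $X_j$ and $Y_j$, starting from $X_0=X$ and $Y_0=Y$.

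*Step 1: the sets $X_j$.* An element $x\in X_{j-1}$ belongs to $X_j$ if there are a restriction $\alpha$ of $x$ to at most $w$ blocks and an $\alpha$-spread family $F\subseteq X_{j-1}$ with
$$g_j(x')\ge g_j(x)\quad\text{for all }x'\in F .$$
For each $x\in X_j$, fix such a choice, and write $I_j(x)=\operatorname{dom}\alpha$ and $F_j(x)=F$.

We claim that $|X_{j-1}\setminus X_j|<\lambda^{-w}|X|$. Otherwise, Lemma 3 gives an $\alpha$-spread family inside $X_{j-1}\setminus X_j$ with $|\operatorname{dom}\alpha|\le w$. A member of it that minimizes $g_j$ then belongs to $X_j$, which is a contradiction.

*Step 2: the sets $Y_j$.* For a set $\Pi$ of positions, the *$\Pi$-fibre* of $y$ is the set of all $y'\in Y$ that agree with $y$ on $\Pi$. Let $Y_j(y,\Pi)$ be the set of those $y'\in Y_{j-1}$ in this fibre that satisfy $g_j(y')\le g_j(y)$. An element $y\in Y_{j-1}$ belongs to $Y_j$ if, for every $\Pi$ with $|\Pi|\le w$, the set $Y_j(y,\Pi)$ makes up more than a fraction $\theta$ of the fibre.

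Fix $\Pi$ and one of its fibres. Among the elements of $Y_{j-1}$ in this fibre that fail the condition for $\Pi$, if there are any, let $y$ maximize $g_j$. All the failing elements lie in $Y_j(y,\Pi)$, so they make up at most a fraction $\theta$ of the fibre. There are at most $(2|V|K)^w$ sets $\Pi$. Hence $|Y_{j-1}\setminus Y_j|\le\lambda^{-w}|Y|$.

Since $s<\lambda^w/2$, we obtain $|X_s|>|X|/2$ and $|Y_s|>|Y|/2$.

*Step 3: a witness at the output.* Call $(x,y)\in X_j\times Y_j$ a *$t$-witness at node $j$* if $g_j(x)>g_j(y)$ and the restriction of $\langle x,y\rangle$ to $I_j(x)$ belongs to $\mathcal A_t$.

As $\lambda\ge2$ and $|X_s|>|X|/2$, the family $X_s$ is spread for the empty map. For $x\in X_s$, let $\rho_x\in\mathcal A_1$ be the extension of the empty assignment to $I_s(x)$ given by Definition 4. Since $\theta<\frac12$, Lemma 4 shows that some $y\in Y_s$ hits some $x\in X_s$. By the hypothesis on $C$, this pair is a $1$-witness at node $s$.

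*Step 4: from a gate to one of its arguments.* Let $(x,y)$ be a $t$-witness at a gate $j$ with arguments $j_1,j_2<j$, and let $t<D$. We construct a $(t+1)$-witness at $j_1$ or $j_2$.

Let $I=I_j(x)$, let $\rho\in\mathcal A_t$ be the restriction of $\langle x,y\rangle$ to $I$, and let $\Pi$ be the set of positions that $x$ selects in the blocks of $I$. Every pair $(x',y')\in F_j(x)\times Y_j(y,\Pi)$ has the following properties:

- it lies in $X_{j-1}\times Y_{j-1}$, and hence in $X_{j_k}\times Y_{j_k}$ for $k=1,2$;
- $\langle x',y'\rangle$ extends $\rho$;
- $g_j(x')\ge g_j(x)>g_j(y)\ge g_j(y')$.

For $x'\in F_j(x)$, put $J_{x'}=(I_{j_1}(x')\cup I_{j_2}(x'))\setminus I$, and let $\rho_{x'}$ be the restriction of $\rho^{J_{x'}}$ to $J_{x'}$. By condition 3 of Definition 4, these assignments satisfy the hypotheses of Lemma 4.

Whether $y'$ hits some member of $F_j(x)$ does not depend on its entries on $\Pi$. So at most a fraction $\theta$ of the $\Pi$-fibre of $y$ hits no member. As $y\in Y_j$, some $y'\in Y_j(y,\Pi)$ hits some $x'\in F_j(x)$. Then $\langle x',y'\rangle$ extends $\rho^{J_{x'}}\in\mathcal A_{t+1}$.

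The gate is nondecreasing and $g_j(x')>g_j(y')$, so $g_{j_k}(x')>g_{j_k}(y')$ for some $k$. As $\mathcal A_{t+1}$ is closed under restriction, $(x',y')$ is a $(t+1)$-witness at $j_k$.

*Step 5: the contradiction.* The depth is less than $D$. We can therefore repeat Step 4 until we have a $t$-witness $(x,y)$, with $t\le D$, at a node $j$ that is not a gate. A constant has no witness, so node $j$ reads $\psi(c(e))$ for some move $e=(p,\mu,f)$ with $p=(v,i)$. In both versions of the theorem, $\psi$ is minimal at $-2M$ and maximal at $2M-1$.

For every $x'\in F_j(x)\cup\{x\}$ we have $\psi(c^{x'}(e))>\psi(c^y(e))$. Thus $c^{x'}(e)\ne-2M$ and $c^y(e)\neq2M-1$. So every such $x'$ selects all positions of $e$, and $\mu=\tau_p$.

In a block outside $I_j(x)$, a given position is selected by at most a fraction $M\cdot\lambda/(KM)<1$ of the spread family $F_j(x)$. The blocks of all positions of $e$ therefore lie in $I_j(x)$. Hence the drift of $\langle x,y\rangle$ at $v$ is defined by a member of $\mathcal A_t$, and is at least $1$.

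By part 1 of Lemma 2, we get $c^x(e)\le c^y(e)$, with equality if the staircase is exact. In both versions of the theorem, this gives $g_j(x)\le g_j(y)$, a contradiction. ∎

## C Proofs for Sec. 4

*Proof (of Lemma 5).* For $0\le t\le M$, let $\mathcal A_t$ consist of the assignments in which

- all heights lie in $\{0,\dots,t\}$,
- the labels are pairwise distinct, and
- $z_{\tau_v}=z_v+1$ whenever $v$ and $\tau_v$ are both in the domain.

Conditions 1 and 2 of Definition 4 hold, and all drifts equal $1$.

Let $\rho\in\mathcal A_t$ and $J$ be as in condition 3. Give $v\in J$ the height $z_u+1$ if $\tau_u=v$ for some, necessarily unique, $u\in\operatorname{dom}\rho$. Otherwise give it height $0$. This height is at most $t+1$ and does not depend on $J$, so $L=1$.

The set $\operatorname{dom}\rho\cup J\cup\{\tau_u\mid u\in\operatorname{dom}\rho\}$ has at most $4w$ elements. We can therefore give the blocks of $J$ distinct labels outside it. The resulting assignment lies in $\mathcal A_{t+1}$. ∎

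*Proof (of Theorem 2).* Let $K=K_w$. The Min vertices of $\Gamma_w$ are the positions $p$, and its Max vertices are the pairs $(p,\mu)$. There are edges from $p$ to each $(p,\mu)$, and from $(p,\mu)$ to each position $(\mu,i)$. The edges of the second kind correspond to the moves. The initial vertex is a fixed position. There are $6wK+36w^2K=O(w^5\log w)$ vertices.

Let $M=2^{b-2}$. Give every edge of the first kind the constant weight $2M=2^{b-1}$, and give move $e$ the weight $c(e)+2M$. For $c=c^x$ and $c=c^y$, these weights are integers in $\{0,\dots,2^b-1\}$. By part 2 of Lemma 2, Max can ensure a mean weight of at least $2M$ under $c^x$, and Min can ensure at most $2M-\frac12$ under $c^y$. A circuit for $\mathrm{MP}_{\Gamma_w,b}$ thus returns $1$ on every $c^x$ and $0$ on every $c^y$.

Each of its inputs is now a constant or has the form $\psi(c(e))$, where $\psi(t)$ is a fixed bit of $\lfloor t\rfloor+2M$. We have $\psi(-2M)=0$ and $\psi(2M-1)=1$. By Lemma 5, the exact version of Theorem 1 applies with $\lambda=2$ and $D=M$. The last claim follows because the size exceeds the depth. ∎

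*Proof (of Corollary 2).* Suppose that $|G'|<2^{w/2}$. We may assume that the horizon $h'$ of $G'$ is at most $h$. Lemma 1, applied to $G'$ with error $1/(2h)$, gives a $1/h$-summary of $G_{w,h}$. Its size is $O(w\,2^{3w/4})$, which is less than $2^{w-1}$ for large $w$. Its depth is $O(h'w^2)$. By Theorem 3, $h'=\Omega(h/w^2)$. For the last claim, note that the horizon of an acyclic game is at most its size. ∎

*Proof (of Lemma 6).* We call the elements of $\{0,1\}^d$ *rows*. For distinct rows, let $j(\ell,\ell')$ be the largest index at which they differ. Let $r\le\Delta/12$. A *configuration of age $r$* is a set $\mathcal R$ of rows together with integers $H(\ell)$ and sign vectors $\sigma(\ell)\in\{-1,1\}^d$ for $\ell\in\mathcal R$, such that:

- (a) each $\sigma(\ell)$ has at most $d/4$ negative entries;
- (b) for distinct $\ell,\ell'\in\mathcal R$ and $j=j(\ell,\ell')$, we have $\Delta^{-j}(H(\ell')-H(\ell))\ge\sigma_j(\ell)-2r/\Delta$;
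- (c) $0\le H(\ell)\le r\Delta^d$ for all $\ell\in\mathcal R$.

These conditions are preserved by deleting rows and by increasing $r$. Applying (b) in both directions gives
$$|H(\ell)-H(\ell')|\le2\Delta^{j(\ell,\ell')}.\tag{2}$$

*Adding a row.* Suppose that $|\mathcal R|\le d/4$ and $r+1\le\Delta/12$. We add a new row $\ell$ and obtain a configuration of age $r+1$. Set $\sigma_j(\ell)=-1$ exactly if $j=j(\ell,\ell')$ for some $\ell'\in\mathcal R$. If $\mathcal R$ is empty, set $H(\ell)=0$. Otherwise choose $\ell^*\in\mathcal R$ to minimize $j^*=j(\ell,\ell^*)$, and set
$$H(\ell)=H(\ell^*)+\Delta^{j^*}.$$
Conditions (a) and (c) are clear. For (b), let $\ell'\in\mathcal R$, $j=j(\ell,\ell')$ and $\delta=\Delta^{-j}(H(\ell)-H(\ell'))$. As $\sigma_j(\ell)=-1$, we must show
$$\sigma_j(\ell')-2(r+1)/\Delta\ \le\ \delta\ \le\ 1+2(r+1)/\Delta.\tag{3}$$

If $j=j^*$, then $\ell'$ and $\ell^*$ agree at all indices from $j$ upwards. By (2), $|H(\ell^*)-H(\ell')|\le2\Delta^{j-1}$. So $|\delta-1|\le2/\Delta$, and (3) holds.

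If $j>j^*$, then $j(\ell^*,\ell')=j$. By (b), the number $\Delta^{-j}(H(\ell^*)-H(\ell'))$ lies between $\sigma_j(\ell')-2r/\Delta$ and $1+2r/\Delta$. It differs from $\delta$ by at most $1/\Delta$, so (3) holds again.

*Heights.* A configuration gives the blocks of its rows the heights
$$z(\ell,j)=4H(\ell)+2d+\sum_{i<j}\bigl(2-4\sigma_i(\ell)\bigr).$$
By (a), the offset $z(\ell,j)-4H(\ell)$ lies in $\{0,\dots,4d\}$. By (c), all heights then lie in $\{0,\dots,M\}$.

Also by (a), $\sum_{i\le d}(2-4\sigma_i(\ell))\le0$. Hence $z(\ell,j+1)-z(\ell,j)\ge2-4\sigma_j(\ell)$ for all $j$, including $j=d$. If $\ell,\ell^j\in\mathcal R$, then $j(\ell,\ell^j)=j$, and by (b) the drift at $(\ell,j)$ is
$$\begin{aligned}&z(\ell,j+1)-z(\ell,j)+\Delta^{-j}\bigl(z(\ell^j,j+1)-z(\ell,j+1)\bigr)\\&\qquad\ge\ 2-4\sigma_j(\ell)+4\sigma_j(\ell)-\frac{8r+4d}\Delta\ \ge\ 1 .\end{aligned}$$

*The staircase.* For $t\le D$, let $\mathcal A_t$ consist of all restrictions of the height functions of configurations of age $2wt$. This age is at most $\Delta/12$. Conditions 1 and 2 of Definition 4 hold by the above.

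For condition 3, fix a configuration that yields $\rho$, and delete the rows that do not meet $\operatorname{dom}\rho$. At most $w$ rows remain. Given $J$, add its at most $2w$ missing rows one by one, which is possible since $3w\le d/4$. Restricting the heights to $\operatorname{dom}\rho\cup J$ yields $\rho^J\in\mathcal A_{t+1}$.

Every value of $H$ that arises in this way is $0$ or one of the at most $w$ old values, plus a sum of at most $2w$ numbers from $\{\Delta,\dots,\Delta^d\}$. Counting the offsets too, the number of possible heights is at most
$$(w+1)\binom{d+2w}{d}(4d+1),$$
which is at most $2^{2d}$ for large $d$. ∎

*Proof (of Theorem 4).* Take the staircase of Lemma 6, and let $\lambda=2^d$ and $K=2^{4d}$. The right-hand side of (1) is $O(d^32^{3d})$, so (1) holds for large $d$. Let $h=20M$ and $\varepsilon=1/h=2^{-\Theta(d^3)}$.

The game $G(T'_d,K,h)$ is an MDP of size $m=\Theta(d\,2^dK^3)=2^{\Theta(d)}$, and its probabilities have $O(d^3)$ bits. By Corollary 1, every $\varepsilon$-summary has size at least
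$$\min\{2^{dw-1},D\}=2^{\Omega(d^2)}=m^{\Omega(\log m)}.\qquad∎$$

## D Proofs for Sec. 5

*Proof (of Lemma 7).* Let $\eta=\varepsilon/(n+1)$ and
$$\mathbb F=\bigl\{k2^{-e}\ \big|\ k,e\in\mathbb Z,\ |k|\le4n/\eta,\ 0\le e\le\log(2/(\eta\gamma))\bigr\}.$$
Let $U$ consist of the numbers in $[-1,1]$ that are the sum of a multiple of $\eta$ from $[-1,1]$ and at most $\log n$ elements of $\mathbb F$. This set has the claimed size.

Let $Z=\{t_1<t_2<\cdots\}$, with gaps $g_i=t_{i+1}-t_i$. We will choose new gaps $g_i'=\varphi(t_{i+1})-\varphi(t_i)$ with
$$(1+(i-1)\eta)\,g_i\ \le\ g_i'\ \le\ (1+i\eta)\,g_i\tag{4}$$
and interpolate linearly. The slopes are then nondecreasing and lie in $[1,1+n\eta]\subseteq[1,2]$. So $\varphi$ is convex and increasing.

We claim that for any run of $r$ consecutive points of $Z$, the new gaps inside the run can be chosen so that (4) and the following hold. The run has a point $t^*$, its *anchor*, such that $\varphi(t)-\varphi(t^*)$ is a sum of at most $\log r$ elements of $\mathbb F$ for every $t$ in the run.

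This is trivial for $r=1$. For $r>1$, split the run at a largest gap $g_i$ and apply induction to both sides. Choose $e$ with $\eta g_i/2<2^{-e}\le\eta g_i$. The range (4) for $g_i'$ has length $\eta g_i$. We can therefore choose $g_i'$ so that the new distance between the two anchors is a multiple of $2^{-e}$. This distance is at most $2ng_i$, so it belongs to $\mathbb F$, as does its negative. Keep the anchor of the larger side. The points of the other side, of which there are at most $r/2$, need one more summand. This proves the claim.

Apply the claim to all of $Z$. This fixes $\varphi$ up to an additive constant, and $\varphi(t)-t$ varies by at most $n\eta$ over $Z$. Choose the constant so that $\varphi(t^*)$ is a multiple of $\eta$ and the maximum of $\varphi(t)-t$ over $Z$ lies in $(-\eta,0]$. Then $t-\varepsilon\le\varphi(t)\le t$ and $\varphi(t)\in U$ for all $t\in Z$. ∎

*Proof (of Theorem 5).* After discarding unused exits, we have $|S|+|O|\le2m$. The circuit first rounds each exit value down to a multiple of $1/k$, where $k=\lceil2/\varepsilon\rceil$. This lowers the value of the game by at most $\varepsilon/2$. Let $c$ be the rounded vector, and let $Z$ be the set of entries of $c$ and $\nu_c$.

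Fix optimal positional strategies. Then $\nu_c$ solves a linear system, which is nonsingular because $G$ is stopping. Multiply each row by the product of the denominators of the probabilities of its state. We obtain an integer matrix whose determinant has absolute value at most $2^{m+\beta m}$, and a right-hand side consisting of multiples of $1/k$. By Cramer's rule, distinct points of $Z$ differ by at least $\gamma=2^{-m-\beta m}/k$.

Take $U$ from Lemma 7 with the parameters $2m$, $\varepsilon/2$ and $\gamma$, and add $-1$ and $1$ to it. This set does not depend on $c$, and its size is $(m\beta/\varepsilon)^{O(\log m)}$. Let $\lfloor t\rfloor_U$ be the largest element of $U$ that is at most $t$, or $-1$ if there is none. This function is nondecreasing. The circuit computes
$$\xi_0=(1,\dots,1),\qquad\xi_{t+1}=\lfloor F_c(\xi_t)\rfloor_U$$
for $|S||U|$ steps and outputs the entry of the initial state. Each step takes $O(m)$ gates, which gives the claimed size.

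Since $\xi_1\le\xi_0$, the sequence is nonincreasing. Its entries lie in $U$, so it has become stationary by the last step. The final vector $\xi$ satisfies $\xi\le F_c(\xi)$, and therefore $\xi\le\nu_c$.

For the lower bound, take $\varphi$ from Lemma 7 for the set $Z$, and let $\zeta=\varphi\circ\nu_c\in U^S$. The function $\varphi$ commutes with maxima and minima, satisfies Jensen's inequality, and has $\varphi(c(o))\le c(o)$ at every exit. Hence $\zeta\le F_c(\zeta)$. If $\zeta\le\xi_t$, then $\zeta\le F_c(\xi_t)$, and so $\zeta\le\xi_{t+1}$ because $\zeta\in U^S$. By induction, $\xi\ge\zeta\ge\nu_c-\varepsilon/2$. The total error is at most $\varepsilon$. ∎
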